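\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionS}{Condition (S)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Skip connections and sharp functional limit theorems in the sparse regime of infinitely wide random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian field on the sphere generated by an infinitely wide network of depth $L$ whose kernel satisfies $\kappa(t)-t\sim c(1-t)^\rho$ as $t\to1^-$, with $c>0$ and $\rho>1$. In this sparse regime, which includes ReLU, Di Lillo, Macci and Pacchiarotti showed that the finite-dimensional limit theorems for the centered field have no functional version. We determine how much can be recovered by skip connections with independent weights that preserve the variance. For every such architecture, a non-degenerate functional large deviation principle requires a speed $o(L^{1/(\rho-1)})$, functional weak convergence requires a speed $o(L^{1/(\rho-1)}/\log L)$, and a non-degenerate limit is at least as rough as fractional Brownian motion of Hurst index $1/\rho$. All three bounds are sharp. When the strength of a connection depends only on its length, we give a necessary and sufficient condition for a non-degenerate functional large deviation principle, and show that up to a constant the rate function must be that of this fractional Brownian motion. For regularly varying tails of the lengths we also find the exact threshold for weak convergence. The two thresholds differ by a logarithmic factor.
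\end{abstract}

\section{Introduction}
A neural network with independent Gaussian weights converges to a Gaussian field as its layers become wide \cite{Neal,Hanin}. For inputs on the unit sphere and calibrated variances, the covariance at depth $L$ is the $L$-fold composition of a kernel $\kappa$ determined by the activation function. Its behaviour for large $L$ depends on $\kappa'(1)$. Following \cite{DMSV}, the cases $\kappa'(1)<1$, $\kappa'(1)=1$ and $\kappa'(1)>1$ are called \emph{low-disorder}, \emph{sparse} and \emph{high-disorder}. The sparse regime is also known as the edge of chaos, and it contains the ReLU activation.

Di Lillo, Macci and Pacchiarotti \cite{DMP} studied these fields after subtracting the value at the North Pole or the spherical mean. In the low-disorder regime they proved a large deviation principle (LDP) and a weak convergence theorem in the space of continuous functions. In the sparse regime, assuming $\kappa(t)-t\sim c(1-t)^\rho$, they proved both results for finite-dimensional distributions, with speed $L^{1/(\rho-1)}$. They also showed that neither extends to the functional level, because the limiting covariance is discontinuous. The finer rescaling used later by Di Lillo, Maini and Marinucci \cite{DMM} gives a kernel that blows up on the diagonal, so it does not lead to a continuous field either.

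We ask how far the functional results can be carried into the sparse regime. We keep the activation function, the calibration and the assumption on $\kappa$, and let each layer read from the input and from all earlier layers, as in densely connected networks \cite{Huang}. The covariance still has derivative $1$ at $t=1$ at every depth, and the networks of \cite{DMP} are a special case.

In this paper we prove three bounds that hold for all these architectures (Theorem \ref{thm:bounds}). A non-degenerate functional LDP needs a speed $o(L^{1/(\rho-1)})$. Functional weak convergence needs a speed $o(L^{1/(\rho-1)}/\log L)$. A non-degenerate limit field cannot be smoother than fractional Brownian motion of Hurst index $H=1/\rho$. We then show that the bounds are sharp by means of \emph{homogeneous} architectures, in which a connection of length $j$ carries a fixed fraction $a_j$ of the variance. For an arbitrary law $(a_j)$, we give a necessary and sufficient condition for a non-degenerate functional LDP. Whenever it holds, the speed is of order $A_L^{-H}$, where $A_L=\sum_{j>L}a_j$, and the rate function is that of fractional Brownian motion (Theorem \ref{thm:ldp}). If $A_L$ is regularly varying, we obtain exact thresholds for both functional results (Theorem \ref{thm:thresholds}). For ReLU the Hurst index is $2/3$, and the thresholds are
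\[
\text{functional LDP}\iff L^3A_L\to\infty,
\qquad
\text{functional weak convergence}\iff\frac{L^3A_L}{(\log L)^{3/2}}\to\infty .
\]

Apart from \cite{DMP}, the closest earlier work concerns branching processes. Liang and Tran-Bach \cite{LTB} interpreted iterated kernels as generating functions of Galton--Watson processes. Homogeneous skip connections lead in the same way to critical Bellman--Harris processes. For these, our limit function $(1-t)^{1/\rho}$ and the threshold $L^{\rho/(\rho-1)}A_L\to\infty$ for regularly varying tails go back to Vatutin \cite{V77}; see Section \ref{sec:branching}. To our knowledge, the uniqueness of this limit and the criterion for arbitrary laws are new, as are the three general bounds and the functional theorems. Input injection of constant strength is known to prevent the degeneration of deep kernels \cite{FK}, whereas our homogeneous kernels still converge to $1$. Fractional Brownian motion also appears in \cite{BNP}, where it is indexed by depth and comes from correlated weights. Here it is indexed by the input, and the weights are independent.

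Section \ref{sec:prelim} contains the preliminaries and the model. The finite-dimensional results are stated in Section \ref{sec:fdd} and the functional ones in Section \ref{sec:functional}. Section \ref{sec:remarks} shows why some of our hypotheses are needed. The proofs are collected in Appendix \ref{app}.

Taken together, the results show that criticality and polynomial decay do not by themselves rule out functional limit theorems. An arbitrarily small fraction of the variance, placed on long connections, restores them at a slower speed. The limit then depends on the activation function only through $\rho$, unlike the low-disorder limit of \cite{DMP}, which depends on the whole kernel.

\section{Preliminaries}\label{sec:prelim}
Limits are taken as $L\to\infty$ unless otherwise stated, and the dimension $d\ge1$ is fixed. The letter $C$ denotes a positive constant, independent of $L$, which may change between arguments.

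\subsection{Large deviations}
We follow \cite{DZ}. A \emph{speed} is a positive sequence $v_L\to\infty$. Random variables $X_L$ satisfy the LDP with speed $v_L$ and good rate function $I\ge0$ if the level sets of $I$ are compact and, for every Borel set $F$,
\[
-\inf_{F^\circ}I\le\liminf_{L}\frac{\log P(X_L\in F)}{v_L}\le\limsup_{L}\frac{\log P(X_L\in F)}{v_L}\le-\inf_{\overline F}I .
\]
Functional statements refer to $C(\Sd)$ with the uniform norm. A functional LDP is \emph{non-degenerate} if its rate function is good and is finite at some non-constant function. A weak limit in $C(\Sd)$ is \emph{non-degenerate} if it is a non-constant function with positive probability.

\subsection{Gaussian random fields on the sphere}
Let $\lambda$ be the surface measure on $\Sd$, let $\omega_d=\lambda(\Sd)$, and let $N$ be the North Pole. We fix a real orthonormal basis $\{Y_{\ell m}\}$ of spherical harmonics, and write
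\[
f_{\ell m}=\int fY_{\ell m}\,d\lambda,\qquad \osc_r(f)=\sup\{|f(x)-f(y)|:\|x-y\|\le r\}.
\]
For a continuous centered Gaussian field $X$, put $D(x,y)^2=\Var(X(x)-X(y))$. Let $\mathcal N(\tau)$ be the least number of $D$-balls of radius $\tau$ that cover $\Sd$. We use four standard facts; see \cite[Chapters 1--2]{AT} and \cite[Chapter 3]{LT}. The constants in them are universal.
\begin{itemize}
\item[(G1)] (Dudley) $\E\sup_{D(x,y)\le\varepsilon}|X(x)-X(y)|\le C\int_0^\varepsilon\sqrt{\log\mathcal N(\tau)}\,d\tau$.
\item[(G2)] (Sudakov) If $D(x_i,x_j)\ge\varepsilon$ for $1\le i<j\le n$, then $\E\max_iX(x_i)\ge C^{-1}\varepsilon\sqrt{\log n}$.
\item[(G3)] (Borell--TIS) If $D(x,y)\le\varepsilon$ whenever $\|x-y\|\le r$, then for $z>0$ we have $P(\osc_r(X)>\E\osc_r(X)+z)\le e^{-z^2/(2\varepsilon^2)}$.
\item[(G4)] A sequence of such fields $X_L$, each having a zero almost surely, is tight in $C(\Sd)$ if and only if $\lim_{r\to0}\limsup_L\E\osc_r(X_L)=0$.
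\end{itemize}
Fact (G4) is the Arzel\`a--Ascoli criterion, combined with the bound of the mean of a Gaussian seminorm by a universal multiple of its median.

\subsection{Random neural networks with skip connections}
An \emph{architecture} is an array of numbers $\pi_{L,k}\ge0$, for $L\ge0$ and $-1\le k\le L-1$, with $\sum_k\pi_{L,k}=1$ for each $L$. The index $-1$ stands for the input. Given an activation function $\sigma$, the layers $Z_L(x)\in\mathbb R^{m_L}$ are
\[
Z_L(x)=\sqrt{\pi_{L,-1}}\,W^{(L,-1)}x+\sum_{k=0}^{L-1}\sqrt{\pi_{L,k}}\,W^{(L,k)}\sigma(Z_k(x)),\qquad x\in\Sd .
\]
The matrices have independent centered Gaussian entries. Their variance is $1$ for $k=-1$ and $\Gamma_W/m_k$ for $k\ge0$, where $\Gamma_W=\E[\sigma(\xi)^2]^{-1}$ and $\xi$ is standard normal. As in \cite{DMP}, there are no biases. With $\xi'$ an independent copy of $\xi$, set
\[
\kappa(t)=\Gamma_W\,\E\bigl[\sigma(\xi)\,\sigma(t\xi+\sqrt{1-t^2}\,\xi')\bigr],\qquad t\in[-1,1].
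\]
By the Hermite expansion of $\sigma$, this is a power series with non-negative coefficients and $\kappa(1)=1$, that is, a probability generating function.

The wide limit (see \cite{Yang} for general architectures, under a growth condition on $\sigma$) leads to the recursion
\begin{equation}\label{eq:recursion}
K_L(t)=\pi_{L,-1}\,t+\sum_{k=0}^{L-1}\pi_{L,k}\,\kappa(K_k(t)),\qquad L\ge0 .
\end{equation}
We take \eqref{eq:recursion} as the definition of the model. Thus $T_L$ is the centered Gaussian field on $\Sd$ with covariance $K_L(\langle x,y\rangle)$, and none of our results concerns finite widths. The two centerings of \cite{DMP} are
\[
U_L^{(1)}=T_L-T_L(N),\qquad U_L^{(2)}=T_L-\frac1{\omega_d}\int T_L\,d\lambda .
\]
We write $U_L$ for either of them. Both have the same increments as $T_L$.

The architecture is \emph{homogeneous} if, for some probability law $(a_j)_{j\ge1}$,
\[
\pi_{L,k}=a_{L-k}\quad(0\le k<L),\qquad \pi_{L,-1}=A_L:=\sum_{j>L}a_j .
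\]
So connections that would start before layer $0$ start at the input. The choice $a_1=1$ gives the networks of \cite{DMP}, for which $K_L$ is the $L$-fold composition $\kappa_L$.

\subsection{The sparse regime}
The following hypothesis is the one used for the sparse regime in \cite{DMP}. It is in force throughout the paper.

\begin{assumption}\label{ass}
There are $c>0$ and $\rho>1$ such that $\kappa(t)=t+c(1-t)^\rho+o((1-t)^\rho)$ as $t\to1^-$. In particular $\kappa'(1)=1$.
\end{assumption}

Since $\kappa''$ is bounded away from zero near $1$, we have $\rho\le2$. We set
\[
\alpha=\rho-1\in(0,1],\qquad H=1/\rho\in[1/2,1).
\]
By induction, every $K_L$ is a probability generating function with $K_L'(1)=1$. Hence
\begin{equation}\label{eq:elementary}
0\le1-K_L(t)\le\min\{1-t,\ 2(1-K_L(0))\},\qquad t\in[-1,1].
\end{equation}
In particular $\Var(T_L(x)-T_L(y))\le\|x-y\|^2$, and we work with a continuous version of $T_L$. Each $U_L$ then has a zero on $\Sd$.

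For $s\in[0,1]$ let $\psi(s)=1-\kappa(1-s)$ and $\Phi(s)=s-\psi(s)$. Both functions are non-decreasing, and positive on $(0,1]$. Moreover $\Phi(s)\sim cs^\rho$ as $s\to0$, so $c_0s^\rho\le\Phi(s)\le c_1s^\rho$ on $[0,1]$ for some $c_0,c_1>0$. Define
\[
u_L(s)=1-K_L(1-s),\qquad w_L(s)=\psi(u_L(s)),\qquad \varphi_L(s)=\Phi(u_L(s)),\qquad w_{-1}(s)=s .
\]
The functions $u_L$ and $w_L$ are concave and non-decreasing, and $0<w_L(s)\le u_L(s)\le s$ for $s>0$. The recursion \eqref{eq:recursion} reads $u_L=\sum_k\pi_{L,k}w_k$, or equivalently
\begin{equation}\label{eq:identity}
\varphi_L=\sum_{k=-1}^{L-1}\pi_{L,k}\,(w_k-w_L).
\end{equation}
Finally, for fixed $s\in(0,1]$,
\begin{equation}\label{eq:equiv}
u_L\to0\quad\Longrightarrow\quad w_L\sim u_L\ \text{ and }\ \varphi_L\sim c\,w_L^\rho .
\end{equation}

\section{Results for finite-dimensional distributions}\label{sec:fdd}
We say that an architecture has \emph{profile} $\g$ at speed $v_L$ if
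\[
\g(t)=\lim_{L\to\infty}v_L(1-K_L(t))
\]
exists and is finite for all $t\in[0,1]$, and $\g(0)>0$. The profile is \emph{continuous} if $\g(t)\to0$ as $t\to1^-$. For $a_1=1$, Lemma 3.3 of \cite{DMP} gives a profile at speed $L^{1/\alpha}$ that is constant on $[0,1)$, and hence not continuous.

Our first theorem identifies all homogeneous architectures with a continuous profile. Write $\bar A_h=h^{-1}\sum_{j=0}^{h-1}A_j$. This sequence is non-increasing, $h\bar A_h$ is non-decreasing, and $\bar A_h\ge\max\{A_h,1/h\}$.

\begin{conditionS}
We have $A_L>0$ for all $L$, and there are integers $1\le h_L\le L$ such that
\[
\mathrm{(S1)}\ \ A_{L-h_L}\sim A_L,\qquad
\mathrm{(S2)}\ \ \bar A_{h_L}=o(A_L^{1-H}),\qquad
\mathrm{(S3)}\ \sum_{h_L<j\le L}a_jA_{L-j}^H=o(A_L).
\]
\end{conditionS}

Informally, (S1) says that the weight of the input is almost constant over the last $h_L$ layers. By (S2), this window is long enough for the kernel to adjust to that weight. By (S3), the connections from earlier hidden layers matter less than the one from the input.

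\begin{theorem}\label{thm:fdd}
Under Assumption \ref{ass}, the following are equivalent for a homogeneous architecture.
\begin{enumerate}
\item[(i)] There is a continuous profile at some speed.
\item[(ii)] Condition (S) holds.
\item[(iii)] $A_L>0$ for all $L$ and, with $v_L^*:=(c/A_L)^H$,
\[
v_L^*\,(1-K_L(t))\longrightarrow\g_H(t):=(1-t)^H\quad\text{uniformly on }[-1,1].
\]
\end{enumerate}
In this case, let $i\in\{1,2\}$ and $\underline x=(x_1,\dots,x_n)\in(\Sd)^n$, and let $B_i(\underline x)$ be the matrix $(B_i(x_j,x_k))_{j,k}$, where
\begin{align*}
B_1(x,y)&=\g_H(\langle x,N\rangle)+\g_H(\langle y,N\rangle)-\g_H(\langle x,y\rangle),\\
B_2(x,y)&=\frac1{\omega_d}\int\g_H(\langle z,N\rangle)\,\lambda(dz)-\g_H(\langle x,y\rangle).
\end{align*}
Then $\sqrt{v_L^*}\,U_L^{(i)}(\underline x)$ converges weakly to the centered Gaussian law with covariance $B_i(\underline x)$. Moreover $U_L^{(i)}(\underline x)$ satisfies the LDP with speed $v_L^*$ and good rate function
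\[
I_i(\underline y;\underline x)=\sup_{\underline\theta\in\mathbb R^n}\Bigl\{\langle\underline\theta,\underline y\rangle-\tfrac12\langle\underline\theta,B_i(\underline x)\underline\theta\rangle\Bigr\}.
\]
\end{theorem}

Let $X^{(i)}$ be the continuous centered Gaussian field with covariance $B_i$. Its increments have variance $2^{1-H}\|x-y\|^{2H}$. So, up to the centering and a constant factor, it is the restriction to $\Sd$ of L\'evy's fractional Brownian motion on $\mathbb R^{d+1}$ with Hurst index $H$. The next theorem shows that no architecture has a smoother profile.

\begin{theorem}\label{thm:rough}
Let Assumption \ref{ass} hold and let $t\in[0,1]$.
\begin{enumerate}
\item Every profile of every architecture satisfies $\g(t)\ge\g(0)(1-t)^H$.
\item Every homogeneous architecture, whether or not it has a profile, satisfies
\[
\liminf_{L\to\infty}\frac{1-K_L(t)}{1-K_L(0)}\ge(1-t)^H .
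\]
\end{enumerate}
\end{theorem}

For homogeneous architectures, the proofs start from the following lemma.

\begin{lemma}\label{lem:basic}
Consider a homogeneous architecture and fix $s\in(0,1]$. Then $u_L$, $w_L$ and $\varphi_L$ are non-increasing in $L$ and tend to $0$, and $w_{L-1}\sim w_L$. Moreover
\begin{equation}\label{eq:hom}
\varphi_L=A_L(s-w_L)+\sum_{j=1}^La_j(w_{L-j}-w_L),
\end{equation}
where all terms are non-negative. For integers $1\le n\le L/2$,
\begin{equation}\label{eq:average}
\varphi_L\le sA_{L-n}+\bar A_n\,w_{L-2n}+\max_{L-n<M\le L}\ \sum_{n<j\le M}a_jw_{M-j}.
\end{equation}
\end{lemma}

Condition (S) simplifies when $A_L$ is \emph{regularly varying}, that is, positive with $A_{\lfloor xL\rfloor}/A_L\to x^{-\beta}$ for some $\beta\ge0$ and all $x>0$.

\begin{lemma}\label{lem:rv}
Condition (S) implies $L^{\rho/\alpha}A_L\to\infty$. If $A_L$ is regularly varying, the converse also holds.
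\end{lemma}

\subsection{A link with branching processes}\label{sec:branching}
In the homogeneous case, $K_L$ is the generating function of the population at time $L$ of a critical Bellman--Harris process. Its offspring generating function is $\kappa$ and its lifetime law is $(a_j)$. Conditionally on survival, the population has generating function
\begin{equation}\label{eq:G}
G_L(t)=1-\frac{1-K_L(t)}{1-K_L(0)} .
\end{equation}
Theorem \ref{thm:fdd} therefore says that, under Assumption \ref{ass}, these conditional laws converge to a probability law on the integers if and only if (S) holds. The limit then has generating function $1-(1-t)^H$.

Vatutin \cite{V77} found this limit for regularly varying lifetime tails with $LA_L/(1-\kappa_L(0))\to\infty$, allowing also a slowly varying factor in Assumption \ref{ass}. So the implication (ii)$\Rightarrow$(iii) for regularly varying tails is essentially his. The borderline case, in which that ratio stays bounded without tending to zero, is treated in \cite{V79,V81}; see also \cite{Sagitov}. Our proofs do not use these results.

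\subsection{Some examples}
The expansions of the two kernels below are computed in Section 3.2 of \cite{DMP}.

\begin{example}[ReLU activation function]\label{ex:relu}
Here $\rho=3/2$ and $c=2\sqrt2/(3\pi)$, so $H=2/3$. Fix $\varepsilon\in(0,1)$ and $\beta>0$, and let $A_L=\varepsilon L^{-\beta}$ for $L\ge1$. Each layer then takes the fraction $1-\varepsilon$ of its variance from the previous one. Condition (S) holds exactly when $\beta<3$, and the speed is $v_L^*=(c/\varepsilon)^{2/3}L^{2\beta/3}$.
\end{example}

\begin{example}[Exponential activation function]
For $\sigma(x)=e^{-(1+\sqrt2)x^2/2}$ we have $\kappa(t)=(2-t^2)^{-1/2}$ and $\rho=c=2$. With $A_L$ as above, Condition (S) holds exactly when $\beta<2$. The limit is L\'evy's Brownian motion, with $H=1/2$.
\end{example}

\begin{example}[Dyadic connections]
Let $a_{2^k}=(1-q)q^k$ for $k\ge0$, where $q\in(0,1)$. Then $A_L$ is of order $L^{-\log_2(1/q)}$, and the exponent can be arbitrarily small. However $A_{2^k-1}/A_{2^k}=1/q$, so (S1) fails and there is no continuous profile. Thus the order of magnitude of $A_L$ does not determine whether (S) holds.
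\end{example}

\section{Functional results}\label{sec:functional}
The rate function involves the angular power spectrum of $X^{(2)}$, which is
\begin{equation}\label{eq:spectrum}
C_\ell=\frac{2^{d+H}\pi^{d/2}H\,\Gamma(H+d/2)}{\Gamma(1-H)}\cdot\frac{\Gamma(\ell-H)}{\Gamma(\ell+d+H)},\qquad\ell\ge1 .
\end{equation}

\begin{theorem}\label{thm:ldp}
Let Assumption \ref{ass} hold, let the architecture be homogeneous, and let $i\in\{1,2\}$. Then $U_L^{(i)}$ satisfies a non-degenerate functional LDP at some speed $v_L$ if and only if Condition (S) holds. In that case $v_L/v_L^*$ converges to a constant in $(0,\infty)$, and the LDP holds at speed $v_L^*$ with the good rate function
\[
I_i(f)=\frac12\sum_{\ell\ge1}\sum_m\frac{f_{\ell m}^2}{C_\ell}
\]
if $f(N)=0$ (for $i=1$) or $\int f\,d\lambda=0$ (for $i=2$), and $I_i(f)=\infty$ otherwise.
\end{theorem}

Since $C_\ell$ is of order $\ell^{-d-2H}$, the rate function is finite exactly on the centered functions in the Sobolev space of order $d/2+H$. For $a_1=1$, Condition (S) fails, in agreement with Theorem 4.2 of \cite{DMP}. We now turn to the bounds for arbitrary architectures.

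\begin{theorem}\label{thm:bounds}
Let Assumption \ref{ass} hold, and consider any architecture and any speed $v_L$.
\begin{enumerate}
\item If $U_L$ satisfies a non-degenerate functional LDP with speed $v_L$, then $v_L=o(L^{1/\alpha})$.
\item If $\{\sqrt{v_L}\,U_L\}$ is tight in $C(\Sd)$, then $v_L=o(L^{1/\alpha}/\log L)$.
\item Let $I$ be the rate function of an LDP as in item 1, or let $X$ be a non-degenerate weak limit in $C(\Sd)$ of the whole sequence $\sqrt{v_L}\,U_L$. Then there is $C>0$ such that, for all $x\ne y$ with $\langle x,y\rangle\ge0$, respectively
\[
\inf\{I(f):f(x)-f(y)=1\}\le\frac{C}{\|x-y\|^{2H}},\qquad \Var(X(x)-X(y))\ge\frac{\|x-y\|^{2H}}{C}.
\]
\end{enumerate}
\end{theorem}

For regularly varying tails, the necessary conditions in items 1 and 2, applied to $v_L^*$, are also sufficient.

\begin{theorem}\label{thm:thresholds}
Let Assumption \ref{ass} hold, let the architecture be homogeneous with $A_L$ regularly varying, and let $i\in\{1,2\}$.
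\begin{enumerate}
\item $U_L^{(i)}$ satisfies a non-degenerate functional LDP at some speed if and only if $L^{\rho/\alpha}A_L\to\infty$.
\item $\sqrt{v_L}\,U_L^{(i)}$ converges weakly in $C(\Sd)$ to a non-degenerate limit, for some speed $v_L$, if and only if
\begin{equation}\label{eq:log}
\frac{L^{\rho/\alpha}A_L}{(\log L)^\rho}\to\infty .
\end{equation}
In that case $\sqrt{v_L^*}\,U_L^{(i)}$ converges weakly to $X^{(i)}$.
\end{enumerate}
\end{theorem}

The necessity statements are tied to Section \ref{sec:fdd} by the next lemma.

\begin{lemma}\label{lem:profile}
Consider any architecture and any speed $v_L$. Suppose that $U_L$ satisfies a non-degenerate functional LDP with speed $v_L$ and rate function $I$, or that $\sqrt{v_L}\,U_L$ converges weakly in $C(\Sd)$ to a non-degenerate limit $X$. Then there is a continuous profile $\g$ at speed $v_L$. For $t=\langle x,y\rangle\in[0,1)$ we have, respectively,
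\[
\inf\{I(f):f(x)-f(y)=1\}=\frac1{4\g(t)},\qquad\Var(X(x)-X(y))=2\g(t).
\]
\end{lemma}

\begin{remark}[Theorem \ref{thm:bounds} is sharp]
Let $v_L$ be a non-decreasing regularly varying speed and let $\varepsilon\in(0,1)$. Take $A_L=\min\{\varepsilon,c\,v_L^{-\rho}\}$ for $L\ge1$. Then $a_1\ge1-\varepsilon$, and $v_L^*=v_L$ for large $L$. If $v_L=o(L^{1/\alpha})$, a non-degenerate functional LDP holds at speed $v_L$. If $v_L=o(L^{1/\alpha}/\log L)$, functional weak convergence holds as well. In both cases the profile is $(1-t)^H$, so the exponent in item 3 cannot be improved.
\end{remark}

\begin{remark}[An LDP without weak convergence]
In \cite{DMP} the two functional results hold or fail together, and the LDP is deduced from tightness. Here they separate. For ReLU with $A_L=\varepsilon L^{-3}\log(eL)$, the functional LDP holds with the rate function of $X^{(i)}$, and the finite-dimensional distributions of $\sqrt{v_L^*}\,U_L^{(i)}$ converge to those of $X^{(i)}$. Yet this sequence is not tight in $C(\Sd)$.
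\end{remark}

\section{Some remarks on non-homogeneous architectures}\label{sec:remarks}
The uniqueness of the profile in Theorem \ref{thm:fdd} requires homogeneity.

\begin{example}
Let $\widehat K_L$ come from a homogeneous architecture satisfying (S), and feed that network with the output of one ordinary layer. This gives an architecture with $K_{L+1}=\widehat K_L\circ\kappa$. It has the continuous profile $(1-\kappa(t))^H$. Since $\kappa$ is strictly convex on $[0,1]$, the inequality in item 1 of Theorem \ref{thm:rough} is strict for $0<t<1$.
\end{example}

The roughness bound uses the fact that the fields $T_L$ are the successive layers of one network. It can fail if a different network is chosen for each depth.

\begin{example}
Take an ordinary network of depth $L$ and connect the input to the last layer only, with weight $\varepsilon_L$. The covariance is $(1-\varepsilon_L)\kappa_L(t)+\varepsilon_Lt$. Suppose that $\varepsilon_L\to0$ and $\varepsilon_LL^{1/\alpha}\to\infty$. By Lemma 3.3 of \cite{DMP}, one minus this covariance, divided by $\varepsilon_L$, tends to $1-t$. This corresponds to a linear field, to which the hidden layers contribute nothing.
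\end{example}

We do not classify the profiles of non-homogeneous architectures. Also, our criterion for weak convergence, unlike the one for the LDP, covers only regularly varying tails.

\appendix
\section{Proofs}\label{app}
Let $(z_k)_{k\ge k_0}$ be a positive sequence tending to $0$. We call $L$ a \emph{record} if $z_L=\min_{k_0\le k\le L}z_k$. There are infinitely many records, and the running minimum changes only at records. The main step below is to compare \eqref{eq:identity} for two values of $s$ at the records of a suitable sequence.

\subsection{Proof of Lemma \ref{lem:basic}}
Set $w_k=s$ for all $k<0$, so that $u_L=\sum_{j\ge1}a_jw_{L-j}$ for $L\ge0$. We have $w_0=\psi(s)\le w_{-1}$. If $(w_k)_{k\le L}$ is non-increasing, then $u_{L+1}\le u_L$, and so $w_{L+1}\le w_L$. By induction $u_L$, $w_L$ and $\varphi_L$ are non-increasing.

Let $w_\infty=\lim w_L$. By dominated convergence $u_L\to w_\infty$, so $\Phi(w_\infty)=0$ and $w_\infty=0$. Since $w_L\le w_{L-1}\le u_L$, \eqref{eq:equiv} gives $w_{L-1}\sim w_L$. Formula \eqref{eq:hom} is \eqref{eq:identity}.

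For $L-n<M\le L$, formula \eqref{eq:hom} gives
\[
\varphi_L\le\varphi_M\le sA_{L-n}+\sum_{j=1}^na_j(w_{M-j}-w_M)+\sum_{n<j\le M}a_jw_{M-j}.
\]
We average over these $n$ values of $M$. For $j\le n$, telescoping gives $\sum_M(w_{M-j}-w_M)\le jw_{L-2n}$. Also $\sum_{j\le n}ja_j\le\sum_{j\ge1}\min\{j,n\}a_j=n\bar A_n$. This proves \eqref{eq:average}.

\subsection{Proof of Lemma \ref{lem:rv}}
Note that $1-H=\alpha/\rho$, so $L^{\rho/\alpha}A_L\to\infty$ means $1/L=o(A_L^{1-H})$. This follows from (S2), because $\bar A_{h_L}\ge1/L$.

Now let $A_L$ be regularly varying with index $-\beta$. By Karamata's theorem \cite[Section 1.5]{BGT}, $\bar A_L\sim A_L/(1-\beta)$ if $\beta<1$. If $\beta=1$, both $\bar A_L$ and $A_L$ equal $L^{-1+o(1)}$. If $\beta>1$, then $\sum_jA_j<\infty$. Hence
\begin{equation}\label{eq:karamata}
\bar A_L=O(A_L^\gamma)\ \text{ for every }\gamma<1\quad(\beta\le1),\qquad\qquad\bar A_L=O(1/L)\quad(\beta>1).
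\end{equation}
If $L^{\rho/\alpha}A_L\to\infty$, we get $\bar A_L=o(A_L^{1-H})$ in both cases.

Fix $\eta\in(0,1)$ and put $h=\lfloor\eta L\rfloor$. Then $A_{L-h}/A_L\to(1-\eta)^{-\beta}$, and $\bar A_h\le(L/h)\bar A_L=o(A_L^{1-H})$. For fixed $k$, splitting the sum at $j=L-k$ gives
\[
\frac1{A_L}\sum_{h<j\le L}a_jA_{L-j}^H\le\frac{A_hA_k^H+A_{L-k}-A_L}{A_L}\longrightarrow\eta^{-\beta}A_k^H .
\]
As $k$ is arbitrary, the left side tends to $0$. Letting $\eta=\eta_L\to0$ slowly enough yields (S).

\subsection{Proof of Theorem \ref{thm:fdd}}
We show that each of (i)--(iii) is equivalent to
\begin{equation}\label{eq:key}
A_L>0\ \text{ for all }L,\qquad\text{and}\qquad\varphi_L(s)\sim sA_L\ \text{ for every }s\in(0,1].
\end{equation}
By \eqref{eq:hom} we always have $\varphi_L(s)\ge(s-o(1))A_L$. Since $\varphi_L(s)>0$, to prove \eqref{eq:key} it suffices to show that $\liminf_LsA_L/\varphi_L(s)\ge1$.

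\medskip\noindent\emph{Step 1: \eqref{eq:key} implies (iii), and (iii) implies (i).}
By \eqref{eq:equiv} and \eqref{eq:key}, $v_L^*u_L(s)\to s^H$ on $[0,1]$. So the probability generating functions $G_L$ in \eqref{eq:G} converge on $[0,1]$ to $1-(1-t)^H$, which is again a probability generating function. By the continuity theorem their coefficients converge, and by Scheff\'e's lemma they converge in $\ell^1$. Hence the convergence is uniform on $[-1,1]$, which gives (iii). Clearly (iii) implies (i).

\medskip\noindent\emph{Step 2: (i) implies \eqref{eq:key}.}
Fix $0<\tilde s<s\le1$. Quantities with a tilde are evaluated at $\tilde s$, and the others at $s$. By concavity $\g(1-x)\ge x\g(0)>0$ for $x\in(0,1]$. Put $\theta=\g(1-\tilde s)/\g(1-s)$. By \eqref{eq:equiv},
\[
\tilde w_L/w_L\to\theta,\qquad\tilde\varphi_L/\varphi_L\to\theta^\rho .
\]
Fix $b\in(0,\theta)$ and let $z_k=\tilde w_k-bw_k$, so that $z_k\sim(\theta-b)w_k$. Choose $k_0\ge0$ with $z_k>0$ for $k\ge k_0$.

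Let $L$ be a record of $(z_k)_{k\ge k_0}$. For $j\le L-k_0$ we have $\tilde w_{L-j}-\tilde w_L\ge b(w_{L-j}-w_L)$. The other terms of \eqref{eq:hom}, including the first, have total weight $A_{L-k_0}$. They contribute at least $0$ to $\tilde\varphi_L$ and at most $sA_{L-k_0}$ to $\varphi_L$. Hence $\tilde\varphi_L\ge b(\varphi_L-sA_{L-k_0})$, and so
\begin{equation}\label{eq:atrecords}
\frac{sA_{L-k_0}}{\varphi_L}\ge1-\frac{\theta^\rho}{b}-o(1)\qquad\text{along the records.}
\end{equation}

We now pass to all indices. Let $\zeta_n=\min_{k_0\le k\le n}z_k$, attained at an index $k(n)\le n$; note that $k(n)\to\infty$. We have $\zeta_n\le z_n$, and $\zeta_n\sim(\theta-b)w_{k(n)}\ge(\theta-b)w_n$. Therefore $\zeta_n\sim(\theta-b)w_n$.

Given $M\ge1$, let $L$ be the first record with $L\ge M+k_0$. Then $\zeta_{L-1}=\zeta_{M+k_0-1}$, so $w_{L-1}\sim w_{M+k_0-1}$ as $M\to\infty$. By Lemma \ref{lem:basic}, $w_L\sim w_M$, and hence $\varphi_L\sim\varphi_M$. Since $A_M\ge A_{L-k_0}$, \eqref{eq:atrecords} gives
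\[
\liminf_{M\to\infty}\frac{sA_M}{\varphi_M}\ge1-\frac{\theta^\rho}{b}.
\]
As $b\uparrow\theta$, the right side tends to $1-\theta^{\rho-1}$. Finally $\theta\to0$ as $\tilde s\downarrow0$, because the profile is continuous. This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 3: \eqref{eq:key} implies (ii).}
Take $s=1$. Then $w_k\sim(A_k/c)^H$, so $A_k^H\le Cw_k$ for all $k\ge0$. By \eqref{eq:hom} and an exchange of sums,
\begin{equation}\label{eq:e}
e_M:=\sum_{j=1}^Ma_j(w_{M-j}-w_M)=\sum_{k=1}^M(w_{k-1}-w_k)(A_{M-k}-A_M)=o(A_M).
\end{equation}
Fix $\eta\in(0,1)$. For large $L$, let $h\le L$ be the least $j\ge1$ with $w_{L-j}>(1+\eta)w_L$. Then $w_{L-h+1}\le(1+\eta)w_L$. Hence $L-h\to\infty$ and $w_{L-h}\sim(1+\eta)w_L$, which gives
\[
A_{L-h}/A_L\to(1+\eta)^\rho .
\]
For $h\le j\le L$ we have $w_{L-j}-w_L\ge\frac\eta{1+\eta}w_{L-j}$. Therefore
\[
\sum_{h<j\le L}a_jA_{L-j}^H\le C\,\frac{1+\eta}{\eta}\,e_L=o(A_L).
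\]
Next, sum the second expression in \eqref{eq:e} over $L-h<M<L+h$. All its terms are non-negative, and we keep those with $L-h<k\le L$ and $0\le M-k<h$. Using $A_M\le A_{L-h}$, we obtain
\[
(w_{L-h}-w_L)\,h\,(\bar A_h-A_{L-h})\le\sum_{L-h<M<L+h}e_M=h\cdot o(A_L).
\]
Since $w_{L-h}-w_L>\eta w_L$, it follows that $\bar A_h\le A_{L-h}+o(A_L/w_L)=o(A_L^{1-H})$. Letting $\eta=\eta_L\to0$ slowly enough yields (S).

\medskip\noindent\emph{Step 4: (ii) implies \eqref{eq:key}.}
By (S2), $h_L\to\infty$. For large $L$, put $n=\lfloor h_L/2\rfloor$ and
\[
\varepsilon_L=\frac1{A_L}\Bigl(\bar A_nA_{L-2n}^H+\max_{L-n<M\le L}\ \sum_{n<j\le M}a_jA_{M-j}^H\Bigr).
\]
We claim that $\varepsilon_L\to0$. By (S1), $A_M\sim A_L$ uniformly for $L-2n\le M\le L$. By (S2), $\bar A_n\le3\bar A_{h_L}=o(A_L^{1-H})$. This handles the first term. For $L-n<M\le L$ we have $M>L/2$, and splitting at $j=h_M$ gives
\[
\sum_{n<j\le M}a_jA_{M-j}^H\le A_nA_{M-h_M}^H+\sum_{h_M<j\le M}a_jA_{M-j}^H .
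\]
By $A_n\le\bar A_n$, (S1) and (S3), this is $o(A_L)$ uniformly in $M$. The claim follows.

Choose $L_0$ such that $\varepsilon_L\le1$ and $A_{L-n}\le2A_L$ for $L>L_0$. Then choose $R\ge A_{L_0}^{-H}$ with $c_0R^\rho\ge2+R$, which is possible because $\rho>1$. We show by induction that $w_k\le RA_k^H$ for all $k\ge0$. For $k\le L_0$ this holds since $w_k\le1$. If $L>L_0$ and it holds for all $k<L$, then \eqref{eq:average} gives
\begin{equation}\label{eq:induction}
c_0w_L^\rho\le\varphi_L\le sA_{L-n}+R\,\varepsilon_LA_L\le(2+R)A_L\le c_0R^\rho A_L .
\end{equation}
This completes the induction. The second inequality in \eqref{eq:induction} now holds for all $L>L_0$. It gives $\varphi_L\le(s+o(1))A_L$, which proves \eqref{eq:key}.

\medskip\noindent\emph{Step 5: the limit theorems.}
The covariance of $U_L^{(i)}$ is given by the formula for $B_i$ with $1-K_L$ in place of $\g_H$. By (iii), after multiplication by $v_L^*$ it converges to $B_i$. This gives the weak convergence, and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the LDP.

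\subsection{Proof of Theorem \ref{thm:rough}}
We may assume $s=1-t\in(0,1)$. In both items $u_L(1)\to0$, either because $v_L\to\infty$ or by Lemma \ref{lem:basic}. By \eqref{eq:equiv}, it suffices to show that $r_L=w_L(s)/w_L(1)$ satisfies $\liminf r_L\ge s^H$.

Fix $b\in(0,s)$ and let $z_k=w_k(s)-bw_k(1)$ for $k\ge-1$. By concavity $z_k\ge(s-b)w_k(1)>0$, and $z_k\to0$. At a record $L\ge0$, identity \eqref{eq:identity} gives
\[
\varphi_L(s)-b\varphi_L(1)=\sum_k\pi_{L,k}(z_k-z_L)\ge0 .
\]
By \eqref{eq:equiv}, $r_L\ge b^H-o(1)$ along the records. If there is a profile, then $r_L$ converges, and item 1 follows by letting $b\uparrow s$.

In the homogeneous case, let $L'$ be the last record not exceeding $L$. Then $z_L\ge z_{L'}>0$ and $w_L(1)\le w_{L'}(1)$, so
\[
r_L-b=\frac{z_L}{w_L(1)}\ge\frac{z_{L'}}{w_{L'}(1)}=r_{L'}-b .
\]
Since $L'\to\infty$, we get $\liminf r_L\ge b^H$. Letting $b\uparrow s$ proves item 2.

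\subsection{Proof of Lemma \ref{lem:profile}}
Fix $x,y\in\Sd$ and put $t=\langle x,y\rangle\in[-1,1]$. The variable $\xi_L=U_L(x)-U_L(y)$ is centered Gaussian with variance $2(1-K_L(t))\le4$.

Assume the LDP. By the contraction principle \cite[Theorem 4.2.1]{DZ}, $\xi_L$ satisfies the LDP with the good rate function $J(z)=\inf\{I(f):f(x)-f(y)=z\}$. Consider a subsequence along which $v_L(1-K_L(t))\to\gamma\in[0,\infty]$. Along it, $\xi_L$ satisfies the LDP with rate function $z^2/(4\gamma)$. For $\gamma=0$ this means $0$ at $z=0$ and $\infty$ elsewhere, and for $\gamma=\infty$ it means $0$ everywhere. By uniqueness of rate functions $J(z)=z^2/(4\gamma)$. So $\gamma$ does not depend on the subsequence, and it is finite because $J$ is good. We call it $\g(t)$.

For every $R$, the compact set $\{I\le R\}$ is equicontinuous. So $J(1)\ge R$ when $x$ and $y$ are close enough, which shows that $\g(t)\to0$ as $t\to1^-$. If $\g(0)=0$, then $\g\equiv0$ by \eqref{eq:elementary}, and $I$ is infinite at every non-constant function. This is excluded, so $\g$ is a continuous profile.

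Now assume the weak convergence. Then $X$ is a continuous centered Gaussian field, and the variances of $\sqrt{v_L}\,\xi_L$ converge to $\Var(X(x)-X(y))=:2\g(t)$. Almost sure convergence of Gaussian variables implies convergence in $L^2$, so $\g(t)\to0$ as $t\to1^-$. If $\g(0)=0$, then $\g\equiv0$ and $X$ is almost surely a constant function, which is excluded.

\subsection{Proof of Theorem \ref{thm:ldp}}
Suppose that a non-degenerate LDP holds at speed $v_L$. By Lemma \ref{lem:profile} and Theorem \ref{thm:fdd}, Condition (S) holds and $v_L/v_L^*\to\g(0)\in(0,\infty)$.

Conversely, assume (S). We first prove exponential tightness. By \eqref{eq:elementary}, the metric $D$ of $U_L$ satisfies $D(x,y)\le\min\{\|x-y\|,2\sqrt{u_L(1)}\}$. Hence (G1) gives
\[
\E\osc_2(U_L)\le C\int_0^{2\sqrt{u_L(1)}}\sqrt{\log(C/\tau)}\,d\tau\longrightarrow0 .
\]
For $\|x-y\|\le r\le1$ we have $D(x,y)^2\le2u_L(r^2/2)$, and $v_L^*u_L(r^2/2)\to(r^2/2)^H\le r^{2H}$. By (G3), for every $\delta>0$,
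\[
\limsup_L\frac1{v_L^*}\log P(\osc_r(U_L)>\delta)\le-\frac{\delta^2}{4r^{2H}} .
\]
Fix $R>0$. For each $k\ge1$ there is $r_k>0$ such that
\[
P(\osc_{r_k}(U_L)>1/k)\le2^{-k}e^{-Rv_L^*}\qquad\text{for all }L .
\]
Indeed, the previous display gives this for all large $L$, and by path continuity we can decrease $r_k$ to cover the remaining ones. The continuous functions that have a zero and satisfy $\osc_{r_k}(f)\le1/k$ for all $k$ form a compact set. The field $U_L$ lies outside it with probability at most $e^{-Rv_L^*}$. So the sequence is exponentially tight.

By \cite[Lemma 4.1.23]{DZ}, every subsequence has a further subsequence that satisfies an LDP with some good rate function $I$. The contraction principle and Theorem \ref{thm:fdd} give
\[
\inf\{I(\tilde f):\tilde f(\underline x)=f(\underline x)\}=I_i(f(\underline x);\underline x).
\]
Let $\underline x$ increase to a dense subset of $\Sd$. Compactness of the level sets yields $I(f)=\sup_{\underline x}I_i(f(\underline x);\underline x)$. This does not depend on the subsequence, so the whole sequence satisfies the LDP. By the definition of $I_i(\cdot\,;\underline x)$, the supremum is half the squared norm of $f$ in the reproducing kernel Hilbert space of $B_i$, and it is infinite outside that space.

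It remains to identify this space. The Funk--Hecke and Rodrigues formulas \cite[Chapter 2]{AH}, followed by $\ell$ integrations by parts, show that the kernel $\g_H(\langle x,y\rangle)$ acts on harmonics of degree $\ell\ge1$ as multiplication by
\[
\frac{2\pi^{d/2}}{2^\ell\,\Gamma(\ell+d/2)}\int_{-1}^1\g_H^{(\ell)}(t)(1-t^2)^{\ell+d/2-1}dt,
\qquad
\g_H^{(\ell)}(t)=-\frac{H\,\Gamma(\ell-H)}{\Gamma(1-H)}(1-t)^{H-\ell}.
\]
Evaluating the Beta integral gives $-C_\ell$, with $C_\ell$ as in \eqref{eq:spectrum}. Therefore
\begin{align*}
B_2(x,y)&=\sum_{\ell\ge1}\sum_mC_\ell\,Y_{\ell m}(x)Y_{\ell m}(y),\\
B_1(x,y)&=\sum_{\ell\ge1}\sum_mC_\ell\,\bigl(Y_{\ell m}(x)-Y_{\ell m}(N)\bigr)\bigl(Y_{\ell m}(y)-Y_{\ell m}(N)\bigr).
\end{align*}
Both series converge uniformly, since the term of degree $\ell$ is $O(\ell^{-1-2H})$. So the space of $B_2$ consists of the functions with zero mean and finite squared norm $\sum_{\ell\ge1}\sum_mf_{\ell m}^2/C_\ell$. The space of $B_1$ is its isometric image under $f\mapsto f-f(N)$. This gives the stated formula.

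\subsection{Proof of Theorem \ref{thm:bounds}}
We first show that there is $c_2>0$ such that, for every architecture and every $L\ge1$,
\begin{equation}\label{eq:floor}
u_L(s)\ge c_2L^{-1/\alpha}\qquad\text{for }L^{-1/\alpha}\le s\le1 .
\end{equation}
Let $\psi_L$ be the $L$-fold composition of $\psi$; it is non-increasing in $L$. By induction $u_L\ge\psi_L$, because $u_L$ is an average of the functions $w_k\ge\psi_{k+1}\ge\psi_L$ with $-1\le k<L$. Choose $\theta\in(0,1]$ with $c_1\theta^\alpha\le1/2$, and let $s_0=\theta L^{-1/\alpha}$. For $s\ge s_0$,
\[
\psi_L(s)\ge\psi_L(s_0)\ge s_0-L\Phi(s_0)\ge s_0(1-c_1\theta^\alpha)\ge s_0/2 .
\]
This proves \eqref{eq:floor} with $c_2=\theta/2$.

\medskip\noindent\emph{Item 1.}
By Lemma \ref{lem:profile} there is a continuous profile $\g$ at speed $v_L$. By \eqref{eq:floor}, $c_2\limsup_Lv_LL^{-1/\alpha}\le\g(1-s)$ for every $s\in(0,1]$. Now let $s\downarrow0$.

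\medskip\noindent\emph{Item 2.}
Fix $r\in(0,1]$. On an arc of a great circle of length $r$, place $n_L=\lfloor rL^{1/(2\alpha)}/2\rfloor$ points $x_j$ with angular spacing $2L^{-1/(2\alpha)}$. Any two of them satisfy
\[
1-\langle x_j,x_k\rangle=\tfrac12\|x_j-x_k\|^2\in[L^{-1/\alpha},1].
\]
By \eqref{eq:floor} and (G2), for large $L$,
\[
\E\osc_r(\sqrt{v_L}\,U_L)\ge\sqrt{v_L}\ \E\max_j\bigl(U_L(x_j)-U_L(x_1)\bigr)\ge C^{-1}\sqrt{v_LL^{-1/\alpha}\log n_L},
\]
where $C$ does not depend on $r$. Since $\log n_L\sim(\log L)/(2\alpha)$, we obtain
\[
\limsup_L\sqrt{v_LL^{-1/\alpha}\log L}\le C\sqrt{2\alpha}\ \limsup_L\E\osc_r(\sqrt{v_L}\,U_L).
\]
By (G4), the right side tends to $0$ as $r\to0$.

\medskip\noindent\emph{Item 3.}
Combine Lemma \ref{lem:profile} with item 1 of Theorem \ref{thm:rough}, using $1-\langle x,y\rangle=\|x-y\|^2/2$.

\subsection{Proof of Theorem \ref{thm:thresholds}}
Item 1 follows from Theorem \ref{thm:ldp} and Lemma \ref{lem:rv}. For item 2, note that \eqref{eq:log} is equivalent to $v_L^*=o(L^{1/\alpha}/\log L)$.

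Suppose that $\sqrt{v_L}\,U_L$ has a non-degenerate weak limit. By Lemma \ref{lem:profile} and Theorem \ref{thm:fdd}, $v_L/v_L^*$ converges to a positive constant. Item 2 of Theorem \ref{thm:bounds} then gives \eqref{eq:log}.

Conversely, assume \eqref{eq:log}. Then (S) holds by Lemma \ref{lem:rv}, so the finite-dimensional distributions of $X_L=\sqrt{v_L^*}\,U_L^{(i)}$ converge to those of $X^{(i)}$. It remains to prove tightness. We claim that
\begin{equation}\label{eq:uniform}
u_L(s)\le CQ_L,\qquad Q_L:=(sA_L)^H+\bar A_L^{1/\alpha},\qquad L\ge1,\ s\in(0,1],
\end{equation}
with $C$ independent of $s$.

By regular variation and $\bar A_n\le3\bar A_{3n}$, there is $R_0$ such that $Q_n\le R_0Q_{3n}$ for all $n$ and $s$. Choose $R\ge1$ with $(2+R)R_0^\rho\le c_0R^\rho$. We have $u_1\le1\le Q_1$. If $u_n\le RQ_n$, then \eqref{eq:average} with $L=3n$, together with $w_k\le s$, gives
\[
c_0u_{3n}^\rho\le\varphi_{3n}\le2sA_n+\bar A_nu_n\le(2+R)Q_n^\rho\le c_0R^\rho Q_{3n}^\rho .
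\]
So $u_n\le RQ_n$ whenever $n$ is a power of $3$. For such $n$ and $n\le L<3n$, monotonicity gives $u_L\le RQ_n\le RR_0Q_L$. This proves \eqref{eq:uniform}.

Put $\delta_L=v_L^*\bar A_L^{1/\alpha}$, and let $-\beta$ be the index of $A_L$. We check that $\delta_L\log v_L^*\to0$. If $\beta\le1$, use \eqref{eq:karamata} with some $\gamma\in(\alpha H,1)$; it shows that $\delta_L$ is bounded by a constant times a negative power of $v_L^*$. If $\beta>1$, then $\delta_L\log v_L^*=O(v_L^*L^{-1/\alpha}\log L)$, which tends to $0$ by \eqref{eq:log}.

By \eqref{eq:uniform} and \eqref{eq:elementary}, there is $R_1\ge1$ such that the metric $D$ of $X_L$ satisfies
\[
D(x,y)\le R_1\bigl(\|x-y\|^H+\sqrt{\delta_L}\bigr)\quad\text{if }\|x-y\|\le1,\qquad D(x,y)\le\sqrt{v_L^*}\,\|x-y\| .
\]
Let $L$ be large and $\tau\le1$. The first bound gives $\mathcal N(\tau)\le(C/\tau)^{d/H}$ when $\tau\ge2R_1\sqrt{\delta_L}$. The second gives $\mathcal N(\tau)\le(C\sqrt{v_L^*}/\tau)^d$ in all cases. By (G1), for small $r$,
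\[
\E\osc_r(X_L)\le C\int_0^{R_1(r^H+\sqrt{\delta_L})}\sqrt{\log(C/\tau)}\,d\tau
+C\int_0^{2R_1\sqrt{\delta_L}}\sqrt{\log\bigl(C\sqrt{v_L^*}/\tau\bigr)}\,d\tau .
\]
The second integral is $O\bigl(\sqrt{\delta_L\log(v_L^*/\delta_L)}\bigr)$, which tends to $0$. The first tends to $0$ when $L\to\infty$ and then $r\to0$. By (G4), the sequence $X_L$ is tight.

\end{document}
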